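# Globally Optimal Estimation of Cross-Nested Logit Models with Unknown Nests

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-nested logit and network generalized extreme value (GEV) models allow nests to overlap, but they are usually fitted by local search over a structure chosen by hand. A recent approximation scheme certifies maximum likelihood for nested logit with a given partition, at a cost exponential in the number of nests. We give a certified approximation scheme for maximum likelihood over all network GEV models at once. The number of nests, their depth, memberships, allocations and dissimilarities are all unknown, as are the utility coefficients. For arbitrary choice data with boundedly many distinct menus and a bounded coefficient norm in scaled units, the method is an additive polynomial-time approximation scheme in the numbers of observations, alternatives and coefficients. With a common menu of $J$ alternatives, the search over structures costs $J^{O(\kappa/\varepsilon)}$, where $\kappa$ measures the spread of utilities and $\varepsilon$ is the tolerance. Under the Gap Exponential Time Hypothesis, this exponent is optimal up to a constant factor. When the number of nests is fixed, a second scheme has an absolute exponent and also selects a nested-logit partition. Removing the restriction on menus or on coefficients makes approximation NP-hard.

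## 1. Introduction

Assortment, pricing and location decisions depend on how demand moves among alternatives. Nested logit describes this movement through a partition of the alternatives, which is often too rigid. A flight competes both with flights of the same carrier and with flights at the same hour. Cross-nested logit lets an alternative belong to several nests (Vovsha 1997, Bierlaire 2006), and network GEV models add any number of levels (Daly and Bierlaire 2006). Optimization methods for decisions under overlapping nests are now available (Pham and Mai 2026a).

Global guarantees for estimating these models have lagged behind. Pham and Mai (2026b) give an additive polynomial-time approximation scheme (PTAS) for nested logit with a prespecified partition and a fixed number of nests. Their method searches over the dissimilarities and uses concavity of the log-likelihood in the utility coefficients. They leave open the selection of the nests, cross-nested estimation and mixed-logit estimation. Their decomposition does not reach these problems: overlap destroys concavity in the coefficients, and each alternative contributes its own allocation parameters.

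Two questions follow. Can one compute a model whose likelihood is provably close to the best attainable by *any* nesting structure? If so, what determines the cost, now that the number of nests is unlimited?

Let $N$, $J$ and $p$ count observations, alternatives and coefficients, and suppose that all observations share one menu. Let $b$ be the product of the coefficient radius and the attribute diameter, divided by the smallest permitted dissimilarity. Let $\kappa\le\max\{2,e^b\}$ bound the ratio of two exponentiated scaled utilities within an observation. We compute a cross-nested model whose average log-likelihood is within $\varepsilon$ of the supremum over all network GEV models in

$$
\min\Big\{(1+8b\sqrt p/\varepsilon)^p,\ (2NJ+1)^{16b^2/\varepsilon^2}\Big\}\cdot J^{O(\kappa/\varepsilon)}\operatorname{poly}(N,p)
$$

operations. Neither the number of nests nor the depth appears in this bound. Nothing is assumed about how the choices were generated. The contributions are:

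- *A certificate over all nesting structures.* Every network GEV model can be replaced, at a small loss in every choice probability, by one with small nests and a common dissimilarity. A polynomial-size list of exponential-cone programs (ECPs) then bounds the likelihood of the whole family. The method extends to boundedly many menus and to nonparametric mixed logit (Sections 4–5).

- *An efficient scheme for a fixed number of nests.* With $L$ nests, the cost falls to $2^{\operatorname{poly}(L,e^b,1/\varepsilon)}\operatorname{poly}(N,J,p)$. This covers prescribed cross-nested designs and the joint selection of a nested-logit partition (Section 6).

- *Matching lower bounds.* The exponent $\kappa/\varepsilon$ is optimal under the Gap Exponential Time Hypothesis (Gap-ETH). With unrestricted menus, even an error of order $\log J$ is NP-hard to achieve. If $\kappa$ is bounded but $b$ and $p$ are not, there is no PTAS even for two alternatives and two nests, unless P = NP (Section 7).

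For a given partition, the scheme of Pham and Mai (2026b) allows arbitrary menus and depends polynomially on the size of the domain. Our lower bounds show that these features cannot be kept for the larger problem.

Section 2 reviews earlier work and Section 3 defines the model. Sections 4–7 state and explain the results, and Section 8 concludes. The appendix gives the complete proofs.

## 2. Related Literature

**Discrete-choice estimation.** Daganzo and Kusnic (1993) prove that the nested-logit log-likelihood is concave for fixed scales. Pham, Mai and Hoang (2025) give conic formulations, and Pham and Mai (2026b), the closest work to ours, add a global search over the scales. Jagabathula et al. (2024) prove convergence to stationary points for a given tree. Lin, Yin and Liu (2026) replace the likelihood by a Fenchel–Young loss, which is convex when the perturbation is fixed. Aboutaleb, Ben-Akiva and Jaillet (2020) select a tree by mixed-integer nonlinear programming, and Yu, Ma and Zhao (2026) identify nests from designed assortments. We know of no earlier approximation scheme for the cross-nested likelihood with unknown allocations.

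**Representations of GEV models.** Fosgerau, McFadden and Bierlaire (2013) show that cross-nested models approximate general additive random-utility models. Positive stable mixtures are a standard way to represent nesting (Cardell 1997; Fougères, Nolan and Rootzén 2009; Fougères, Mercadier and Nolan 2013). Proposition 1 is an application of that idea. Sampling alternatives within nests is used for estimation by Guevara and Ben-Akiva (2013). Concavity of a mixture likelihood in its mixing law is classical (Lindsay 1983).

**Approximation schemes.** Rational grids give a PTAS for polynomial optimization over a simplex (Bomze and de Klerk 2002), and de Klerk, Laurent and Sun (2015) analyze them by multinomial sampling. Proposition 2 applies such sampling to each nest. Proposition 3 uses the perceptron cover of Zhang (2002). Proposition 4 uses Maurey's empirical method, as Barman (2018) does for bilinear problems. Theorem 2 follows the approach to dense problems of Arora, Karger and Karpinski (1999) and Frieze and Kannan (1999). Our lower bounds embed a graph in a Cayley graph, in the manner of Godsil and Rooney (2017), and use a weighted Caro–Wei inequality (see Alon and Spencer 2016).

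## 3. The Network GEV Model and Likelihood

Write $[K]=\{1,\dots,K\}$. Observation $n\in[N]$ has attributes $a_{nj}\in\mathbb R^p$ for $j\in[J]$, where $J\ge2$, and a recorded choice $j_n$. Utilities are $v_{nj}=\beta^\top a_{nj}$. The coefficient vector $\beta$ lies in a compact box or Euclidean ball $\mathcal B$.

Unless stated otherwise, every observation offers all $J$ alternatives. The eight real benchmarks of Pham and Mai (2026b) have this form.

**Networks.** Fix a smallest permitted dissimilarity, or scale, $\lambda\in(0,1)$. A network is a finite directed acyclic graph with root $o$ whose leaves are the alternatives. Each other node $u$ has a scale $\lambda_u\in[\lambda,1]$. The root has scale one, and scales do not increase along arcs. Each arc $u\to c$ has an allocation $\alpha_{uc}>0$. Define

$$
Y_j=e^{v_j},\qquad
Y_u=\Big(\sum_{c:\,u\to c}\alpha_{uc}Y_c^{1/\lambda_u}\Big)^{\lambda_u},\qquad
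P_j=\frac{\partial\log Y_o}{\partial v_j}.
$$

An unavailable alternative has $Y_j=0$. Allocations are not normalized, so the model includes free alternative-specific constants. A tree gives nested logit, and one layer of overlapping nests gives cross-nested logit.

**Likelihood.** Let $P_{nj}$ be the value of $P_j$ at observation $n$. The estimation problem is

$$
V^\star=\sup_{\beta\in\mathcal B,\ \text{all networks}}\ \mathcal L,
\qquad
\mathcal L=\frac1N\sum_{n=1}^N\log P_{nj_n}.
\tag{GEV-MLE}
$$

Its difficulty is measured by

$$
b=\frac1\lambda\max_{\beta\in\mathcal B}\|\beta\|_2\cdot\max_{n,i,j}\|a_{ni}-a_{nj}\|_2,
\qquad
\kappa=\max\Big\{2,\ \max_{\beta\in\mathcal B,\,n,i,j}e^{(v_{ni}-v_{nj})/\lambda}\Big\}.
$$

Running times count arithmetic operations, including exponentials and logarithms. All tolerances lie in $(0,1]$.

## 4. Reduction to Small Nests with a Common Scale

This section replaces the search over networks by a search over the weights of a known list of nests.

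Put $z_j=e^{v_j/\lambda}$, and let $\Delta$ be the probability simplex in $\mathbb R^J$. For a probability measure $\pi$ on $\Delta$, define

$$
A_j(\pi,z)=\int w_jz_j\langle w,z\rangle^{\lambda-1}d\pi(w),\qquad
G(\pi,z)=\int\langle w,z\rangle^{\lambda}d\pi(w),\qquad
P_j(\pi,z)=\frac{A_j(\pi,z)}{G(\pi,z)}.
\tag{1}
$$

The first integrand is zero when $w_jz_j=0$. We call each $w$ a nest. Multiplying $z$ by a positive constant does not change $P_j$.

**Proposition 1 (One layer and one scale suffice).** *The choice probabilities of every network have the form (1), with one measure $\pi$ serving for all utilities and menus. Conversely, every finitely supported $\pi$ defines a cross-nested logit model whose nests all have scale $\lambda$.*

Let $\Delta_k$ consist of the points of $\Delta$ whose coordinates are multiples of $1/k$. There are at most $J^k$ such nests, and each has at most $k$ members.

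**Proposition 2 (Small nests suffice).** *For every $\pi$ and integer $k\ge1$, there is a probability measure $\pi^{(k)}$ on $\Delta_k$ such that*

$$
P_j(\pi^{(k)},z)\ \ge\ \Big(1+\frac{\kappa-1}{k}\Big)^{-(1-\lambda)}P_j(\pi,z)
$$

*for every $j$ and every positive $z$ with $\max_i z_i\le\kappa\min_i z_i$.*

**Proof idea and implications.** Stable random variables absorb the levels of the network one at a time. We then replace each nest by $k$ random draws from its allocation vector. Jensen's inequality moves both the numerator and the denominator of (1) in the favorable direction. The only loss arises because the chosen alternative must occupy one of the $k$ places.

The required nest size does not depend on $J$ or on the original network. The resulting model resembles the paired combinatorial logit (Koppelman and Wen 2000), with pairs replaced by $k$-tuples.

## 5. Certified Global Estimation over All Structures

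Two sources of nonconvexity remain: the coefficients $\beta$, and the term $-\log G$, which is convex in $\pi$. We handle each by a short list of candidates. Write $z_n(\beta)$ for the vector $z$ of observation $n$, rescaled so that its largest entry is one.

**Proposition 3 (Coefficient list).** *For every $\delta>0$, one can list a set $\mathcal B_\delta\subseteq\mathcal B$ of size at most*

$$
T_\delta=\min\Big\{(1+2b\sqrt p/\delta)^p,\ (2NJ+1)^{b^2/\delta^2}\Big\}
$$

*with the following property. Each $\beta\in\mathcal B$ has a $\beta'\in\mathcal B_\delta$ such that $P_{j_n}(\pi,z_n(\beta'))\ge e^{-\delta}P_{j_n}(\pi,z_n(\beta))$ for all $n$ and $\pi$.*

Let $D(x)=x-1-\log x$, which is nonnegative for $x>0$.

**Proposition 4 (Denominator list).** *Given $\beta\in\mathcal B$ and $\delta\in(0,1]$, one can list at most $(J+2)^{9\kappa/\delta}$ vectors $\widehat G\in[\kappa^{-1},2]^N$ such that, for every $\pi$, some listed vector satisfies*

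$$
\frac1N\sum_{n=1}^N D\Big(\frac{G(\pi,z_n(\beta))}{\widehat G_n}\Big)\le\delta .
$$

**Proof idea and implications.** Gridding the $N$ denominators separately would take exponential time. Instead, we express all of them as expectations over one random word in the alternatives, whose expected length is at most $\kappa^{1-\lambda}$. A sample of $O(\kappa^\lambda/\delta)$ words is accurate enough on average over the observations. The whole sample therefore has $O(\kappa/\delta)$ letters, whatever the value of $N$.

For a candidate pair $(\beta,\widehat G)$, replace $-\log G$ by its tangent at $\widehat G_n$:

$$
\max_{\pi\text{ on }\Delta_k}\ \Phi(\pi)=\frac1N\sum_{n=1}^N\Big[\log A_{j_n}(\pi,z_n)-\log\widehat G_n-\frac{G(\pi,z_n)}{\widehat G_n}+1\Big].
\tag{GEV-ECP}
$$

Both $A_j$ and $G$ are linear in $\pi$, so this is an ECP with $N$ exponential cones.

**Algorithm 1 (Certified estimation over all networks).**

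1. Set $\delta=\varepsilon/4$ and $k=\lceil\kappa/\delta\rceil$.
2. For each $\beta\in\mathcal B_\delta$ and each vector $\widehat G$ from Proposition 4, solve (GEV-ECP) to duality gap at most $\delta$.
3. Return the computed model with the highest likelihood, and call that likelihood $LB$.
4. Return $UB$, the largest of the dual bounds plus $3\delta$.

**Theorem 1 (Global estimation with unknown structure).** *For every data set with a common menu, Algorithm 1 returns a feasible cross-nested logit model and bounds satisfying*

$$
LB\le V^\star\le UB\le LB+\varepsilon .
$$

*It is deterministic and uses $T_{\varepsilon/4}\cdot J^{O(\kappa/\varepsilon)}\operatorname{poly}(N,p)$ operations, with an absolute constant in the exponent. For bounded $b$, it is an additive PTAS in $N$, $J$ and $p$.*

**Proof idea and implications.** Each ECP objective lies below the likelihood. Conversely, Propositions 1–4 turn any network into a feasible point of one of the ECPs at a total loss of $3\delta$.

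The upper bound therefore covers every nested, cross-nested and multilevel specification in the domain. For a model obtained by any other method, it limits what could be gained by changing the structure as well as the parameters.

Two extensions follow from the same construction. First, consider mixed-logit models

$$
P_{nj}=\int\frac{w_jz_{nj}(\beta)}{\langle w,z_n(\beta)\rangle}\,d\nu(\beta,w),
\tag{2}
$$

where $\nu$ is any probability measure on $\mathcal B\times\Delta$. These models have an arbitrary joint law of random coefficients and error components $\log w_j$. Here $\lambda$ only sets the unit of $\beta$.

**Corollary 1 (Nonparametric mixed logit).** *The average log-likelihood over all models (2) can be maximized to additive error $\varepsilon$ by one ECP with $T_{\varepsilon/4}\cdot J^{O(\kappa/\varepsilon)}$ mixture weights.*

Second, allow several menus, taking the maxima that define $b$ and $\kappa$ over available alternatives.

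**Proposition 5 (Boundedly many menus).** *Suppose that the data contain at most $M$ distinct menus. For fixed $M$, $\lambda$, $b$ and $\varepsilon$, a cross-nested model with $\mathcal L\ge V^\star-\varepsilon$ can be computed deterministically in time polynomial in $N$, $J$ and $p$.*

## 6. Structure Selection with a Fixed Number of Nests

An analyst may want only a few nests, or may restrict who can join them. Consider the models

$$
Y_o=\sum_{l=1}^L\Big(\sum_{j}\alpha_{lj}e^{v_j/\lambda_l}\Big)^{\lambda_l},\qquad\alpha_{lj}\ge0,
$$

where each $\lambda_l$ lies in a declared closed subinterval of $[\lambda,1]$.

For each alternative $j$, let $\mathcal M_j$ be a family of subsets of $[L]$ that is closed under taking subsets and contains a nonempty set. We require $\{l:\alpha_{lj}>0\}\in\mathcal M_j$. Three choices are of particular interest:

- All subsets give cross-nested logit with free memberships.
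- The subsets of a given set give a prescribed cross-nested design.
- The sets of size at most one give nested logit with an unknown partition and free alternative-specific constants.

**Theorem 2 (Efficient scheme for $L$ nests).** *For every data set with a common menu and all such membership rules, a feasible model within $\varepsilon$ of the largest average log-likelihood in this class can be computed deterministically in*

$$
2^{\operatorname{poly}(L,\,e^b,\,1/\varepsilon)}\operatorname{poly}(N,J,p)
$$

*operations. Both polynomials have absolute degree.*

**Proof idea and implications.** The likelihood equations force the total weight of each alternative to be comparable to its observed share. As a result, a bounded number of linear statistics of the allocations nearly determine all inclusive values. Once these statistics are guessed, the problem separates across alternatives and can be rounded from a linear program. For fixed $L$, $b$ and $\varepsilon$, this replaces the enumeration of partitions by a computation polynomial in $J$.

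## 7. Lower Bounds

Gap-ETH asserts that exponential time is needed to distinguish satisfiable 3-CNF formulas from those in which every assignment violates some fixed fraction of the clauses.

**Theorem 3 (The exponent is optimal).** *Assume Gap-ETH. There are absolute constants $c,\varepsilon_0>0$ with the following property. Fix rational $\lambda\in(0,1/2]$, $b\ge1$ and $\varepsilon\in(0,\varepsilon_0]$, and let $\kappa=e^b$. No algorithm estimates $V^\star$ to within $\varepsilon$ in time $O(J^{c\kappa/\varepsilon})$, even when $p=1$, $N=J$ and the menu is common.*

**Proof idea and implications.** Take a sparse vertex-transitive graph with clique number $\omega$. In observation $j$, alternative $j$ is chosen and its neighbors have reduced utility. We show that

$$
V^\star=-\log J+(1-\lambda)\Big[\log\kappa-\log\Big(1+\frac{\kappa-1}{\omega}\Big)\Big]+o(1).
\tag{3}
$$

Maximum cliques are thus asymptotically optimal nests. The term involving $\omega$ is exactly the loss in Proposition 2 with $k=\omega$. Theorems 1 and 3 together determine the cost of the structure search as $J^{\Theta(\kappa/\varepsilon)}$. Theorem 3 also shows that Theorem 2 cannot extend to an unlimited number of nests.

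**Theorem 4 (Both restrictions are needed).** *Fix a rational $\lambda\in(0,1)$.*

*(a) If menus are unrestricted, it is NP-hard to estimate $V^\star$ to within $\frac{1-\lambda}{10}\log J$, even when all utilities are zero.*

*(b) There are constants $\kappa_0$ and $\varepsilon_1>0$ such that it is NP-hard to estimate $V^\star$ to within $\varepsilon_1$ when $J=2$, $\mathcal B$ is a box and $\kappa\le\kappa_0$. The same holds if the model is restricted to two overlapping nests.*

**Proof idea and implications.** Part (a) removes the neighbors from the menu altogether. Part (b) uses an interval on which overlap makes a log-probability strictly convex, and encodes a maximum cut there. Hence the polynomial dependence on $p$ over a box, which holds for nested logit, already fails when two nests overlap.

## 8. Conclusion

For bounded scaled coefficients and boundedly many menus, maximum likelihood over all network GEV models admits a certified PTAS. With a common menu, the cost of the structure search is governed by the nest size needed for the requested accuracy, which is of order $\kappa/\varepsilon$. This dependence is optimal under Gap-ETH. A bound on the number of nests removes it from the exponent of $J$.

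These are complexity results. The constants are large, and we have not implemented the algorithms. The guarantees concern likelihood values on the given data and do not assert that the nests are identified. Natural next steps are to generate the nests of (GEV-ECP) adaptively and to replace the candidate lists by branch-and-bound.

## Appendix: Proofs

Appendix A proves the results of Sections 4–5, Appendix B proves Theorem 2, and Appendix C proves the lower bounds.

### A. Estimation over All Structures

**Proof of Proposition 1.** Give each leaf the scale $\lambda$, and put $W_u=Y_u^{1/\lambda_u}$. Then

$$
W_j=z_j,\qquad W_u=\sum_c\alpha_{uc}W_c^{\theta_c},\qquad\theta_c=\lambda_c/\lambda_u\le1 .
$$

The function $W_u$ is homogeneous of degree $\lambda/\lambda_u$ in $z\in[0,\infty)^J$.

For $\theta\in(0,1]$, let $S_\theta$ be the positive stable variable with $\mathrm Ee^{-tS_\theta}=e^{-t^\theta}$; in particular, $S_1=1$. Its moments of order $s\in(0,\theta)$ are finite.

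We construct nonnegative random vectors $\xi_u$ with $\mathrm Ee^{-\langle\xi_u,z\rangle}=e^{-W_u(z)}$. For a leaf, take the corresponding unit vector. For any other node, take independent copies of all variables and set

$$
\xi_u=\sum_c\big(\alpha_{uc}^{1/\theta_c}S_{\theta_c}\big)^{\lambda_c/\lambda}\,\xi_c .
$$

By homogeneity, the Laplace transform of summand $c$ given $S_{\theta_c}$ is $\exp(-\alpha_{uc}^{1/\theta_c}S_{\theta_c}W_c)$. Its expectation is $\exp(-\alpha_{uc}W_c^{\theta_c})$. Multiplying over $c$ completes the induction.

At the root, $\mathrm Ee^{-t\langle\xi_o,z\rangle}=\exp(-t^\lambda Y_o(z))$. Thus $\langle\xi_o,z\rangle$ has the law of $Y_o(z)^{1/\lambda}S_\lambda$. For $0<s<\lambda$,

$$
\Big(\frac{Y_o(z)}{Y_o(\mathbf 1)}\Big)^{s/\lambda}
=\frac{\mathrm E\langle\xi_o,z\rangle^s}{\mathrm E\langle\xi_o,\mathbf 1\rangle^s}
=\int\langle w,z\rangle^s\,d\pi_s(w),
$$

where $\pi_s$ is the law of $\xi_o/\langle\xi_o,\mathbf 1\rangle$ tilted by $\langle\xi_o,\mathbf 1\rangle^s$.

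Since $\Delta$ is compact, $\pi_s$ converges weakly to some $\pi$ along a sequence $s\uparrow\lambda$. For each $z$, the integrands converge uniformly in $w$. Hence $Y_o(z)=Y_o(\mathbf 1)G(\pi,z)$.

When $z_j>0$, we have $w_j\langle w,z\rangle^{\lambda-1}\le z_j^{\lambda-1}$, so we may differentiate under the integral. This gives (1).

For the converse, create one nest of scale $\lambda$ for each atom $w$. Give it allocations $w_j$, and join it to the root with allocation $\pi(\{w\})$. ∎

**Proof of Proposition 2.** Draw $w\sim\pi$, and then draw $I_1,\dots,I_k$ independently from $w$. Let $\hat w$ be their empirical distribution, and let $\pi^{(k)}$ be its law.

Condition on $w$ and put $s=\langle w,z\rangle$. Concavity gives $\mathrm E\langle\hat w,z\rangle^\lambda\le s^\lambda$. By symmetry of the draws and convexity of $t^{\lambda-1}$,

$$
\mathrm E\big[\hat w_j\langle\hat w,z\rangle^{\lambda-1}\big]
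=w_j\,\mathrm E\Big(\frac{z_j+\sum_{i=2}^kz_{I_i}}{k}\Big)^{\lambda-1}
\ge w_j\Big(\frac{z_j+(k-1)s}{k}\Big)^{\lambda-1}.
$$

Since $z_j\le\kappa s$, the right side is at least $w_js^{\lambda-1}(1+(\kappa-1)/k)^{\lambda-1}$. Integrate both bounds over $w$ and take the ratio in (1). ∎

**Proof of Proposition 3.** Put $d_{nj}=(a_{nj}-a_{nj_n})/\lambda$. Suppose that

$$
|d_{nj}^\top(\beta-\beta')|\le\delta\qquad\text{for all }n,j.
\tag{4}
$$

Rescale $z_n(\beta)$ and $z_n(\beta')$ so that entry $j_n$ equals one in both. Corresponding entries then differ by a factor of at most $e^\delta$. So $A_{j_n}$ changes by a factor of at most $e^{(1-\lambda)\delta}$, and $G$ by a factor of at most $e^{\lambda\delta}$. It therefore suffices to achieve (4).

Change units so that $\|d_{nj}\|_2\le1$ and $\|\beta\|_2\le b$ on $\mathcal B$. Let $\Pi$ be Euclidean projection onto $\mathcal B$. It does not increase the distance to any point of $\mathcal B$.

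For the first bound, take the points of $[-b,b]^p$ whose coordinates are multiples of $\delta/\sqrt p$, and project them onto $\mathcal B$.

For the second, start from $\beta'=\Pi(0)$, which is within distance $b$ of $\beta$. While (4) fails at some $(n,j)$, replace $\beta'$ by $\Pi(\beta'\pm\delta d_{nj})$, using the sign of $d_{nj}^\top(\beta-\beta')$. Each step reduces $\|\beta-\beta'\|_2^2$ by more than $\delta^2$. Thus (4) holds after at most $b^2/\delta^2$ steps. There are at most $2NJ$ possible moves at each step, and we list the outcomes of all such sequences. ∎

**Proof of Proposition 4.** Put $\theta=1-1/\kappa$, $g_0=\kappa^{-\lambda}$ and $u_{nj}=(1-z_{nj})/\theta\in[0,1]$. Let $s=\lceil2\kappa^\lambda/\delta\rceil\le3\kappa^\lambda/\delta$.

For every sequence of words $U_1,\dots,U_s$ over $[J]$ with total length at most $6\kappa/\delta$, list the vector

$$
\widehat G_n=g_0+\frac1s\sum_{i=1}^s\Big(1-\prod_{j\in U_i}u_{nj}\Big).
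$$

Letters are counted with multiplicity, and an empty product equals one. With a separator and a blank symbol, each sequence is encoded by a string of length $\lfloor9\kappa/\delta\rfloor$. This gives the bound on the size of the list.

The function

$$
\varphi(x)=1+g_0-(1-\theta x)^\lambda
$$

has nonnegative Taylor coefficients and satisfies $\varphi(1)=1$. It is therefore the generating function of a nonnegative integer variable $R$, whose mean is $\varphi'(1)\le\kappa^{1-\lambda}$.

Form a random word $U$ by drawing $w\sim\pi$ and $R$ independently, and then drawing $R$ independent letters from $w$. Write $G_n=G(\pi,z_n)$. Since $1-\theta\langle w,u_n\rangle=\langle w,z_n\rangle$,

$$
\mathrm E\prod_{j\in U}u_{nj}=\int\varphi(\langle w,u_n\rangle)\,d\pi=1+g_0-G_n .
$$

Now take $s$ independent words. Then $\mathrm E\widehat G_n=G_n$. Each summand lies in $[0,1]$ and has mean at most $G_n$, so $\operatorname{Var}\widehat G_n\le G_n/s$. Jensen's inequality gives $\mathrm E\log(\widehat G_n/G_n)\le0$. Using $\widehat G_n\ge g_0$, we obtain

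$$
\mathrm E\,D\Big(\frac{G_n}{\widehat G_n}\Big)
\le\mathrm E\frac{G_n}{\widehat G_n}-1
=\mathrm E\frac{(G_n-\widehat G_n)^2}{G_n\widehat G_n}
\le\frac{\kappa^\lambda}{s}.
$$

Let $X$ be the average of $D(G_n/\widehat G_n)$ over $n$, and let $Z$ be the total length of the words. Both are nonnegative, and

$$
\mathrm E\Big[\frac{X}{\kappa^\lambda/s}+\frac{Z}{s\kappa^{1-\lambda}}\Big]\le2 .
$$

Some outcome therefore has both $X\le2\kappa^\lambda/s\le\delta$ and $Z\le2s\kappa^{1-\lambda}\le6\kappa/\delta$. Its vector is on the list. ∎

**Proof of Theorem 1.** For every $\beta$, $\pi$ and $\widehat G$,

$$
\mathcal L(\beta,\pi)=\Phi(\pi)+\frac1N\sum_nD(G_n/\widehat G_n).
\tag{5}
$$

Take any network and any $\beta\in\mathcal B$, and represent the network by $\pi$ as in Proposition 1. Moving $\beta$ into $\mathcal B_\delta$ loses at most $\delta$ in likelihood. Replacing $\pi$ by $\pi^{(k)}$ loses at most $\kappa/k\le\delta$. By Proposition 4 applied to $\pi^{(k)}$ and by (5), some listed $\widehat G$ loses at most a further $\delta$ in passing to $\Phi$. Hence $V^\star\le UB$.

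Each computed solution is a feasible cross-nested model, so $LB\le V^\star$. By (5), its likelihood is at least its ECP value. That value is within $\delta$ of the corresponding dual bound. Hence $UB\le LB+4\delta$.

There are at most $T_\delta(J+2)^{9\kappa/\delta}$ programs, each with at most $J^k$ nest weights. The coefficients of $A_j$ and $G$ lie in $[0,1]$, and $1/\widehat G_n\le\kappa$. Uniform weights are strictly feasible and give $A_{j_n}\ge1/(J\kappa)$. A path-following method therefore solves each program in time polynomial in $N$, $J^k$ and $\log(\kappa/\delta)$ (Nesterov and Nemirovskii 1994). ∎

**Proof of Corollary 1.** Keep the vectors $z_n(\beta)$ as defined, and replace the exponent $\lambda$ in (1) by zero. Then $G=1$, and the proofs of Propositions 2 and 3 still apply. Set $\delta=\varepsilon/4$ and $k=\lceil\kappa/\delta\rceil$.

Apply both propositions to each type $(\beta,w)$ and integrate over $\nu$. This gives a measure on $\mathcal B_\delta\times\Delta_k$ under which each observed choice keeps at least $e^{-2\delta}$ times its probability. On this finite support, the log-likelihood is an average of logarithms of linear functions of the weights. Solve that ECP to accuracy $\delta$. ∎

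**Proof of Proposition 5.** Discard alternatives that are never offered. Group the others by the menus that contain them. There are $K\le2^M$ groups, and every menu is a union of groups.

Proposition 3 still applies, so fix $\beta\in\mathcal B_\delta$ and a model with finite log-likelihood. Entries of $z_n$ lie in $[1/\kappa,1]$ on the menu and vanish elsewhere. We allow unnormalized nests and finite measures $\pi$. Multiplying a nest by $t$ and its mass by $t^{-\lambda}$ changes nothing.

*Step 1: a finite list of nests.* For a nest $w$, let $t_g$ be its total weight on group $g$. Sort the positive $t_g$. Cut the nest into separate nests wherever two consecutive values have a ratio above $R=\kappa K(K/\delta)^{1/\lambda}$.

Cutting does not reduce any $A_j$, since $\lambda-1<0$. On a given menu, consider the highest piece that meets it, and let $t$ be the smallest group weight of that piece. Its value $\langle w,z_n\rangle^\lambda$ is at least $(t/\kappa)^\lambda$. Each lower piece has value at most $(Kt/R)^\lambda=(\delta/K)(t/\kappa)^\lambda$. Thus $G$ grows by a factor of at most $1+\delta$.

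Rescale each piece so that its largest group weight is one. Its positive group weights then lie in $[c_1,1]$, where $c_1=R^{-K}$. Round them up to powers of $e^{-\delta}$, which loses at most $\delta$ in likelihood.

Within each group, replace the allocation by $k=\lceil\kappa/\delta\rceil$ independent draws, keeping the total $t_g$. If $j$ is offered, its whole group $g$ is offered, so $t_gz_{nj}\le\kappa\langle w,z_n\rangle$. The argument of Proposition 2 then bounds the loss by $\kappa/k\le\delta$. All nests now belong to a list of size $O(J^{Kk})$.

*Step 2: comparable denominators.* For a menu $S$, let $g_S=\int w(S)^\lambda d\pi$, where $w(S)=\sum_{j\in S}w_j$. The integrand is zero or lies in $[c_1,K]$. Observations with menu $S$ have $G_n\in[g_S/\kappa,g_S]$.

Sort the menus by decreasing $g_S$ and visit each consecutive pair once, starting from the top. Suppose that the current pair $g_+,g_-$ has a ratio above $R'=\kappa KM/(c_1\delta)$. The nests that meet a menu below this gap have total mass at most $Mg_-/c_1$. Multiply their masses by $g_+/(R'g_-)$.

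Probabilities on the lower menus do not change, and their values $g_S$ keep their order and stay below those of all higher menus. On the higher menus, numerators do not decrease, and $G_n$ grows by at most $\delta g_+/\kappa\le\delta G_n$.

After a total loss of at most $M\delta$, all ratios $g_S/g_{S'}$ are bounded by a constant that depends only on $M,\lambda,\kappa,\delta$. Normalize the largest $g_S$ to one. The total mass is then at most $M/c_1$.

*Step 3: enumeration.* Guess $\hat g_S\in[g_S,e^\delta g_S]$ for each menu, using a constant number of guesses. On menu $S$, the ratio $G_n/g_S$ has the form (1) for a probability measure on the simplex over $S$. Apply Proposition 4 to each menu separately and multiply the listed vectors by $\hat g_S$.

Since $D(\rho x)\le D(x)+\delta$ for $\rho\in[e^{-\delta},1]$, some combination makes the last term of (5) at most $2\delta$. For each combination, maximize $\Phi$ to accuracy $\delta$ over nonnegative masses on the list with total at most $M/c_1$. There are polynomially many concave programs, and the total loss is $O(M\delta)$. Take $\delta$ to be a sufficiently small multiple of $\varepsilon/M$. ∎

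### B. A Fixed Number of Nests

**Proof of Theorem 2.** Increase $\kappa$ to $\max\{2,e^b\}$. Put $z^l_{nj}=\exp((v_{nj}-v_{nj_n})/\lambda_l)\in[1/\kappa,\kappa]$. Let $m_j$ be the fraction of observations that choose $j$.

*Step 1: optimal weights are comparable to observed shares.* Write $\alpha_{lj}=\pi_l^{1/\lambda_l}w_{lj}$ with $w_l\in\Delta$. We may assume that $\sum_l\pi_l=1$. With $s_{nl}=\langle w_l,z^l_n\rangle$,

$$
P_{nj_n}=\frac{\sum_l\pi_lw_{lj_n}s_{nl}^{\lambda_l-1}}{\sum_l\pi_ls_{nl}^{\lambda_l}} .
\tag{6}
$$

The membership rules are closed conditions on the products $\pi_lw_{lj}$. The feasible set is therefore compact, and a maximizer exists.

At a maximizer, let $r_{nl}$ and $Q_{nl}$ be the shares of nest $l$ in the numerator and the denominator of (6). For a nest with $\pi_l>0$, stationarity in $\log\alpha_{lj}$ gives

$$
\frac1N\sum_{n:\,j_n=j}r_{nl}
=\frac1N\sum_n\big[(1-\lambda_l)r_{nl}+\lambda_lQ_{nl}\big]\frac{w_{lj}z^l_{nj}}{s_{nl}} .
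\tag{7}
$$

Both sides vanish if $\alpha_{lj}=0$. Summing (7) over $j$ shows that $r_{nl}$ and $Q_{nl}$ have the same average over $n$.

Each $s_{nl}^{\lambda_l}$ is a power mean of the numbers $e^{v_{nj}-v_{nj_n}}$. For fixed $n$, any two of these means differ by a factor of at most $\kappa$. Thus both $Q_{nl}/\pi_l$ and $z^l_{nj}/s_{nl}$ lie in $[1/\kappa,\kappa]$. The right side of (7) is therefore within a factor $\kappa^2$ of $\pi_lw_{lj}$.

The left sides of (7) sum over $l$ to $m_j$. So alternatives that are never chosen have zero weight, and we discard them. For the others, write $\pi_lw_{lj}=m_jx_{lj}$ and $x_j=(x_{lj})_l$. Then

$$
\kappa^{-2}\le\|x_j\|_1\le\kappa^2 .
\tag{8}
$$

*Step 2: a Lipschitz lower bound.* Take any $x$ with permitted supports and any $\tau\in(0,\infty)^L$. These define a feasible model through $\alpha_{lj}=\tau_l^{1/\lambda_l-1}m_jx_{lj}$. Put $\sigma_{nl}=\sum_jm_jx_{lj}z^l_{nj}$ and $\eta=\varepsilon/(6L\kappa)$, and define

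$$
\Psi=\sum_jm_j\log m_j+\frac1N\sum_nh(x_{j_n},\sigma_n),
\qquad
h(x,\sigma)=\log\frac{\sum_lx_l(\eta+\sigma_l/\tau_l)^{\lambda_l-1}}{\sum_l\tau_l(\eta+\sigma_l/\tau_l)^{\lambda_l}} .
$$

With $\eta$ replaced by zero and empty nests omitted, $\Psi$ is the log-likelihood of this model. A positive $\eta$ can only lower the numerator and raise the denominator, so $\Psi\le\mathcal L$.

At the maximizer from Step 1, take $\tau_l=\pi_l+\eta$. Then $\sigma_{nl}=\pi_ls_{nl}$, so $\eta+\sigma_{nl}/\tau_l\le(1+\eta\kappa)s_{nl}$. Compared with (6), the numerator falls by a factor of at most $1+\eta\kappa$. The denominator grows by a factor of at most $(1+\eta\kappa)(1+L\eta\kappa)$. Hence $\Psi$ at this point is within $(L+2)\eta\kappa\le\varepsilon/2$ of the optimal likelihood. It remains to find a point that loses at most a further $\varepsilon/2$ in $\Psi$.

Below, $C$ denotes quantities bounded by a fixed polynomial in $L$, $\kappa$ and $1/\varepsilon$. Consider the convex region

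$$
x\ge0,\quad\tfrac12\kappa^{-2}\le\|x\|_1\le\kappa^2,\quad\sigma\in[0,\kappa^3]^L,\quad\tau\in[\eta,2]^L,\quad\lambda_l\in[0,1].
$$

On this region, the bases of all powers in $h$ and both of its sums lie in $[1/C,C]$. Therefore $|h|\le C$, and $h$ is $C$-Lipschitz in all these arguments.

*Step 3: discretization.* Let $\zeta\le1/(2L\kappa^2)$ be an accuracy to be fixed at the end, and let $r=\lceil\zeta^{-2}\rceil$.

Round $x$ down to multiples of $\zeta$. The supports remain permitted, and by (8) each $x_j$ stays in the region above. Round $\tau$ to a grid of spacing $\zeta$. Round each $\lambda_l$ to one of $O(1/\zeta)$ points in its interval, chosen so that both $\lambda_l$ and $\lambda/\lambda_l$ move by at most $\zeta$. Since $\log z^l_{nj}=(\lambda/\lambda_l)\,d_{nj}^\top\beta$, these changes alter $\Psi$ by at most $C\zeta$.

The vector $\beta$ enters $\Psi$ only through $\sigma$. Use the units in the proof of Proposition 3, and let $\Sigma=N^{-1}\sum_{n,j}m_jd_{nj}d_{nj}^\top$. Its trace is at most one, and

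$$
\frac1N\sum_n|\sigma_{nl}(\beta)-\sigma_{nl}(\beta')|\le\kappa^3\sqrt{(\beta-\beta')^\top\Sigma(\beta-\beta')} .
$$

Outside the leading $r$ eigenvectors, the eigenvalues of $\Sigma$ are at most $\zeta^2$. Those directions contribute at most $2b\zeta$ to the square root.

Grid the leading coordinates in $[-b,b]$ with spacing $\zeta/\sqrt r$. For each grid point, compute a point of $\mathcal B$ whose leading coordinates are closest to it, to accuracy $\zeta$. This is a convex problem. One of these points can replace $\beta$ at a loss of at most $C\zeta$.

We enumerate all the resulting values of $\beta$, $\tau$ and the scales.

*Step 4: the allocations.* Fix these values. View $(x_{lj})_j\mapsto(\sigma_{nl})_n$ as a map from $L^2(m)$ to $L^2$ of the uniform law on $[N]$. Its Hilbert–Schmidt norm is at most $\kappa$, so its singular values after the first $r$ are at most $\kappa\zeta$.

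Let $f_{l1},\dots,f_{lr}$ be its leading orthonormal right singular vectors, using fewer if the dimension is below $r$. Define

$$
y_{li}(x)=\sum_jm_jx_{lj}f_{li}(j)\in[-\kappa^2,\kappa^2].
$$

Enumerate guesses $\hat y$ on a grid of spacing $\zeta/r$. Each guess determines a vector $\hat\sigma$ through the truncated singular value decomposition, which we clip to $[0,\kappa^3]$. If $\|y(x)-\hat y\|_\infty\le2\zeta/r$, then for each nest the $L^2$ distance between $\sigma$ and $\hat\sigma$ is at most $\kappa^3\zeta+2\kappa\zeta$.

For such $x$, replacing $\sigma$ by $\hat\sigma$ changes $\Psi$ by at most $C\zeta$. The objective becomes a constant plus $\sum_jm_jh_j(x_j)$, where the functions $h_j$ are known and $|h_j|\le C$.

Put $\mu=(\zeta/(2Lr^2\kappa^2))^2$. Enumerate $x_j$ for the at most $1/\mu$ alternatives with $m_j>\mu$. Let every other alternative choose a probability distribution over its permitted grid vectors. Maximize the expected objective subject to $\|\mathrm Ey(x)-\hat y\|_\infty\le\zeta/r$.

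This is a linear program with one equation per remaining alternative and at most $2Lr$ other constraints. For the correct guesses, the rounded point from Step 3 is feasible. In a basic optimal solution, at most $2Lr$ alternatives are fractional. Give each of them any vector in its support.

Since $m_j|f_{li}(j)|\le\sqrt{m_j}$, this rounding moves each $y_{li}$ by at most $2Lr\kappa^2\sqrt\mu=\zeta/r$. It moves the objective by at most $4LrC\mu\le C\zeta$. We thus obtain a feasible model whose value of $\Psi$ is at most $C\zeta$ below the value in Step 2.

The quantities $C$ do not depend on $\zeta$, so an inverse-polynomial choice of $\zeta$ gives $C\zeta\le\varepsilon/2$. The number of guesses and the number of grid vectors per alternative are then $2^{\operatorname{poly}(L,\kappa,1/\varepsilon)}$. The spectral computations and the data of the linear programs are needed only to inverse-polynomial accuracy. Returning the candidate with the highest likelihood proves the theorem. ∎

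### C. Lower Bounds

We use three published results.

- **(H1)** Under Gap-ETH, there are $\delta_0,r_0>0$ such that, for all fixed integers $q\ge r\ge r_0$, no $O(m^{\delta_0r})$-time algorithm distinguishes $m$-vertex graphs with clique number at least $q$ from those with clique number below $r$ (Chalermsook et al. 2020).
- **(H2)** For every $\gamma>0$, approximating the clique number within a factor $m^{1-\gamma}$ is NP-hard (Zuckerman 2007).
- **(H3)** Estimating the largest fraction of edges in a cut to within a sufficiently small additive constant is NP-hard (Håstad 2001).

**Lemma 1.** *From a graph $X$ with $m\ge5$ vertices and at least one edge, one can construct in polynomial time a Cayley graph $H$ of an abelian group with the same clique number. It has $J\in[m^3,8m^3]$ vertices and degree $d\le m^2$.*

*Proof.* Choose a prime $P\in[m,2m]$, and label the vertices of $X$ by distinct elements of $\mathbb F_P$. Put $f(u)=(u,u^2,u^3)$. Let $H$ have vertex set $\mathbb F_P^3$, and join two points when their difference is $f(u)-f(v)$ for an edge $uv$ of $X$. The map $f$ sends cliques to cliques.

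Conversely, translate a clique of $H$ so that it contains zero. Its other points have the form $f(u)-f(v)$, for distinct ordered edges $(u,v)$. Take two of these, $(u,v)$ and $(u',v')$. Their adjacency gives an edge $xy$ with

$$
f(u)+f(v')+f(y)=f(v)+f(u')+f(x).
$$

By Newton's identities, the multisets $\{u,v',y\}$ and $\{v,u',x\}$ agree.

Suppose that $u\ne u'$ and $v\ne v'$. Then $u=v'=x$. So $x$ occurs twice on the left and must equal $v$ or $u'$. This contradicts $u\ne v$ or $u'\ne v'$. Hence either $u=u'$ and $vv'$ is the edge $xy$, or $v=v'$ and $uu'$ is that edge.

Distinct ordered pairs that pairwise share a coordinate must all share the same coordinate. The shared vertex and the other endpoints therefore form a clique of $X$ of the same size. ∎

Let $\Gamma(j)$ be the set of neighbors of $j$ in $H$, and let $\omega$ be the clique number. For $w\in\Delta$, put $e_j(w)=1-w(\Gamma(j))$. This is the weight of $j$ together with its non-neighbors.

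**Lemma 2 (Weighted Caro–Wei inequality).** *For every $w\in\Delta$, we have $\sum_{j:\,w_j>0}w_j/e_j(w)\le\omega$.*

*Proof.* Give each vertex an independent exponential clock of rate $w_j$. Vertex $j$ rings before all its non-neighbors with probability $w_j/e_j(w)$. The vertices that do so form a clique, so their expected number is at most $\omega$. ∎

Let $\pi^\circ$ choose a uniformly random translate of a fixed maximum clique, with $w$ uniform on that translate. Then $\int w_j\,d\pi^\circ=1/J$, and $e_j(w)=1/\omega$ whenever $w_j>0$.

**Proof of Theorem 3.** The alternatives are the vertices of $H$, and there is one observation per vertex. In observation $j$, alternative $j$ is chosen. The single attribute equals $-\lambda$ on $\Gamma(j)$ and zero elsewhere. Let $\mathcal B=[0,b]$.

Fix $\beta$ and put $\rho=e^\beta\in[1,\kappa]$. In observation $j$, the vector $z$ equals $1/\rho$ on $\Gamma(j)$ and one elsewhere. Write $A_j$ and $G_j$ for the numerator and denominator of its observed choice. Then

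$$
A_j=\int w_j\,\psi_\rho\big(1/e_j(w)\big)\,d\pi,
\qquad
\psi_\rho(t)=\Big(\frac{\rho t}{t+\rho-1}\Big)^{1-\lambda}.
$$

The function $\psi_\rho$ is concave and nondecreasing in $t$. For $t\ge1$, it is also nondecreasing in $\rho$. Jensen's inequality and Lemma 2 give $\sum_jA_j\le\psi_\kappa(\omega)$. Hence

$$
\frac1J\sum_j\log A_j\le\log\frac{\psi_\kappa(\omega)}J .
$$

Let $\bar w=\int w\,d\pi$. Two applications of Jensen's inequality give $\log G_j\ge-\lambda b\,\bar w(\Gamma(j))$. Since $H$ is regular, $\sum_j\bar w(\Gamma(j))=d$.

In the other direction, $\beta=b$ and $\pi=\pi^\circ$ give $A_j=\psi_\kappa(\omega)/J$ and $G_j\le1$. Therefore

$$
0\le V^\star-\log\frac{\psi_\kappa(\omega)}J\le\frac{bd}{J}\le\frac bm ,
$$

which is (3).

Set $r=\lfloor(1-\lambda)(\kappa-1)/(8\varepsilon)\rfloor$, $q=8r$ and $x=(\kappa-1)/r$. For small $\varepsilon_0$, we have $x\le1$ and $r\ge\kappa/(64\varepsilon)\ge r_0$. The values of $V^\star$ in the cases $\omega\ge q$ and $\omega<r$ are separated by at least

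$$
(1-\lambda)\big[\log(1+x)-\log(1+x/8)\big]-\frac bm
\ \ge\ \frac38(1-\lambda)x-\frac bm
\ \ge\ 3\varepsilon-\frac bm .
$$

For large $m$, an estimate within $\varepsilon$ distinguishes the two cases.

A running time of $O(J^{c\kappa/\varepsilon})$ is $O(m^{192cr})$. The reduction takes a fixed polynomial time, which is $O(m^{\delta_0r})$ when $\varepsilon_0$ is small. Taking $c=\delta_0/192$ contradicts (H1). ∎

**Proof of Theorem 4(a).** Use the same observations with zero utilities, and remove $\Gamma(j)$ from the menu of observation $j$. Now

$$
A_j=\int w_je_j(w)^{\lambda-1}d\pi,\qquad
G_j=\int e_j(w)^\lambda d\pi\ \ge\ 1-\bar w(\Gamma(j)).
$$

Lemma 2 and concavity of $t^{1-\lambda}$ give $\sum_jA_j\le\omega^{1-\lambda}$. The number $J'$ of observations with $G_j\ge1/2$ is at least $J-2d$. Bounding the other log-probabilities by zero gives

$$
\mathcal L\le\frac{J'}J\log\frac{2\omega^{1-\lambda}}{J'}=\log\frac{2\omega^{1-\lambda}}J+o(1).
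$$

The model $\pi^\circ$ attains at least $\log(\omega^{1-\lambda}/J)$. An estimate of $V^\star$ within $\frac{1-\lambda}{10}\log J$ thus determines $\log\omega$ within $0.3\log m+O(1)$. This is NP-hard by (H2). ∎

**Proof of Theorem 4(b).** With two alternatives, a network determines $P_1$ as a function of $t=(v_1-v_2)/\lambda$. By the first paragraph of the proof of Proposition 3, this function is 1-Lipschitz.

*A convex interval.* For $a>0$, the two-nest model $Y_o=az_1^\lambda+(z_1+z_2)^\lambda$ has

$$
P_1=F(t)=\frac{ae^{\lambda t}+e^t(1+e^t)^{\lambda-1}}{ae^{\lambda t}+(1+e^t)^\lambda}.
$$

As $t\to-\infty$, $(\log F)'(t)$ tends to $\lambda$. For fixed $t$, it tends to $1/(1+e^t)$ as $a\to0$, and this limit exceeds $\lambda$ when $t$ is sufficiently negative. So for some small $a$, the derivative $(\log F)'$ increases somewhere. Fix such an $a$ and a rational interval $I=[t_0-\tau,t_0+\tau]$ on which $\log F$ is strictly convex.

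*Edge observations.* Given a graph, use a coefficient $\beta_u\in[0,1]$ for each vertex and one further coefficient fixed at one. For each edge $uv$, create two observations that choose alternative 1, at $t=t_0\pm\tau(\beta_u-\beta_v)$. Under $F$, their mean log-likelihood is $\phi(\beta_u-\beta_v)$, where

$$
\phi(x)=\tfrac12\log F(t_0+\tau x)+\tfrac12\log F(t_0-\tau x).
$$

This function is even and strictly convex on $[-1,1]$. The average over edges is therefore maximized at a vertex of the box. Its maximum is

$$
U=\phi(0)+\big(\phi(1)-\phi(0)\big)\chi,
$$

where $\chi$ is the largest fraction of edges in a cut and $\phi(1)>\phi(0)$.

*Calibration observations.* These prevent other networks from doing noticeably better. Given $\delta>0$, choose rational $t_1,\dots,t_M\in I$ so that each point of $I$ is within $\delta$ of one of them. Given a rational $\eta\in(0,1/2]$, choose rational $f_i\in(0,1)$ with $|f_i-F(t_i)|\le\delta$ and Bernoulli divergence $\mathrm{KL}(f_i\,\|\,F(t_i))\le\eta\delta$.

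Using only the fixed coefficient, place equally many observations at each $t_i$. A fraction $f_i$ of them choose alternative 1. Replicate observations so that the edge observations form a fraction $\eta$ of the data. Let $U_0$ be the average of $f_i\log f_i+(1-f_i)\log(1-f_i)$, and put $V_0=(1-\eta)U_0+\eta U$. The model $F$ attains at least $V_0-\eta\delta$.

Now take any network, with probability function $\widetilde F$, and let $y=\max_i|\widetilde F(t_i)-f_i|$. By Pinsker's inequality, its mean log-likelihood on the calibration observations is at most $U_0-2y^2/M$.

On $I$ we have $\widetilde F\le F+y+3\delta$. Hence $\log\widetilde F\le\log F+C(y+3\delta)$ there, where $C=1/\min_IF$. Combining the two kinds of observations gives

$$
\mathcal L\le V_0-\frac{y^2}M+\eta C(y+3\delta)\le V_0+\eta\Big(3C\delta+\frac{\eta MC^2}4\Big).
$$

Choose $\delta$, then $\eta$, and then $\varepsilon_1/\eta$ to be sufficiently small constants. An estimate of $V^\star$ within $\varepsilon_1$ then determines $\chi$ to the accuracy in (H3).

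The data have polynomial size, and all values of $t$ lie in $I$, so $\kappa$ is bounded. The upper bound holds for every network and the lower bound uses two nests. The conclusion therefore also holds for the two-nest class. ∎
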